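\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{How Many Clean Observations Can the Half-space Depth Filter Flag?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth filter estimates the number of outliers from the excess of the sample depth over the depth of a reference distribution in the tails. \citet{SA} proved that the half-space depth filter is consistent for elliptical data of fixed dimension. We study its worst case over all distributions on $\R^d$, for $n$ clean observations and a correctly specified reference. With their normalization by the maximal depth, the filter is uniformly consistent if and only if $d^2\log d=o(n)$. We then consider the limit of vanishing depth. With high probability, all points whose population depth is below a threshold have sample depth at most $\min(d/2,2\sqrt n)/n$. The threshold is extremely small, but it depends only on $n$ and on the confidence level. An example shows that the order $\min(d,\sqrt n)/n$ cannot be improved. No dimension-free bound of this kind holds for the half-spaces themselves.
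\end{abstract}

\section{Introduction}

A filter removes suspicious entries from a data set before a robust estimator is computed, and it should leave clean data almost untouched. \citet{GY} obtained this property by comparing the empirical tail with the tail of a reference distribution. \citet{ALYZ} and \citet{LYZ} used the idea against cell-wise outliers, in dimensions one and two. \citet{SA} replaced tail probabilities by a statistical depth, which gives filters in any dimension $d$ and for references of any shape. For the half-space depth they proved that the flagged proportion of a clean elliptical sample tends to zero when $d$ is fixed.

To see how far this result extends, we need to know by how much the sample depth can exceed the population depth at a tail point that depends on the data. The usual approach bounds this excess by the largest error over half-spaces, and then applies the theory of \citet{VC} or its relative form \citep{LLS}. See \citet{DG} and \citet{BF} for uniform bounds, and \citet{SKV} for the tails in fixed dimension. \citet{KL} showed that the relative bounds are tight for half-spaces. This does not settle the question for the depth, which is large at a point only if \emph{all} half-spaces containing it hold many observations. \citet{HLO} relate the depth of a fixed point to the probability that a random convex hull contains it. For the spatial depth, a dimension-free uniform rate is given by \citet{GYK}.

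We obtain the following results for clean data and a correctly specified reference.
\begin{itemize}
\item For a fixed tail probability, and $n$ at least a constant multiple of $d^2\log d$, the worst-case flagged proportion has order $\sqrt{d^2\log d/n}$. The filter can therefore discard a fixed share of the sample when $d$ is of order $\sqrt{n/\log n}$, although the sample depth is uniformly consistent whenever $d=o(n)$. The upper bound follows from \citet{LLS}; the lower bound is new.
\item With probability $1-\delta$, all points of population depth below a threshold $\eta(n,\delta)$ have sample depth at most $\min(d/2,2\sqrt n)/n$. This is our main result. It concerns degenerate depth, a phenomenon discussed by \citet{DGC}. The term $2\sqrt n$ cannot come from a bound on half-spaces, because in dimension $2n$ a half-space of probability zero can contain the whole sample.
\item However small the threshold, the value $\lfloor d/2\rfloor/n$ is attained when $d\le(1-\varepsilon)\sqrt{2n}$ and $n$ is large. So the worst case grows linearly in $d$ until $d$ is of order $\sqrt n$, and then its order stops growing.
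\end{itemize}
Our examples place $d/2$ curves in orthogonal planes, as do those of \citet{ZH} and \citet{KL} for half-spaces. The new ingredient is a choice of curves and of auxiliary points that turns an overfilled half-space into a deep point. The proof of the main result combines a ghost sample, a theorem of \citet{Erdos} and the metric of \citet{Thompson}.

Section \ref{sec:filter} recalls the filter and gives the general upper bound. Section \ref{sec:small} proves the dimension-free bound. The examples are in Section \ref{sec:examples}, and Section \ref{sec:conclusions} lists what remains open.

\section{The Half-space Depth Filter in General Dimension}
\label{sec:filter}

Let $X_1,\ldots,X_n$ be independent with distribution $F_0$ on $\R^d$, and let $\hat F_n$ be their empirical distribution. We identify distributions with probability measures. The half-space depth $D(x;F)$ is the infimum of $F(H)$ over the closed half-spaces $H$ that contain $x$. Its maximum $m=\max_xD(x;F)$ is at least $1/(d+1)$ \citep{DG}, and at least $1/2$ if $F$ is centrally symmetric.

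\begin{definition}[\citealp{SA}]
Let $F$ be a reference distribution with maximal depth $m$, and let $\beta\in(0,1)$. Let $\alpha_\beta(F)$ be the largest $\alpha$ with $F\{x:D(x;F)\ge\alpha\}\ge\beta$, and put $C^\beta(F)=\{x:D(x;F)<\alpha_\beta(F)\}$. The filter flags the $n_0$ observations of smallest reference depth, where
\begin{equation*}
d_n=\sup_{x\in C^\beta(F)}\{D(x;\hat F_n)-D(x;F)\}^+,\qquad
n_0=\Big\lfloor\frac{nd_n}{2m}\Big\rfloor .
\end{equation*}
\end{definition}

We set $d_n=0$ if $C^\beta(F)$ is empty. Our lower bounds use $F=F_0$. Our upper bounds need only the condition imposed by \citet{SA},
\begin{equation}\label{eq:dom}
D(x;F_0)\le D(x;F)\qquad\text{for all }x\in C^\beta(F).
\end{equation}
We do not treat the error caused by estimating parameters of $F$.

\begin{proposition}\label{prop:general}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $t,\delta\in(0,1)$, and assume \eqref{eq:dom}. If $n\ge Ct^{-2}\{d^2\log d+d\log(1/\delta)\}$, then $\Pr(n_0>tn)\le\delta$.
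\end{proposition}

\begin{proof}
Half-spaces have VC dimension $d+1$. By \citet{LLS}, if $\gamma,a\in(0,1/2]$ and $n\ge C'\gamma^{-2}a^{-1}\{(d+1)\log(1/a)+\log(1/\delta)\}$ with $C'$ absolute, then with probability at least $1-\delta$ all closed half-spaces satisfy
\[
|\hat F_n(H)-F_0(H)|\le\gamma\{\hat F_n(H)+F_0(H)+a\}.
\]
This gives $\hat F_n(H)-F_0(H)\le2\gamma\{2F_0(H)+a\}$. Take $a=1/(d+1)\le m$ and $\gamma=t/3$. For $x\in C^\beta(F)$, condition \eqref{eq:dom} yields
\[
D(x;\hat F_n)-D(x;F)\le2\gamma\{2D(x;F_0)+a\}\le2tm.\qedhere
\]
\end{proof}

\section{Points of Small Population Depth}
\label{sec:small}

In this section we show that the dependence on the dimension saturates when the population depth is small enough.

\begin{proposition}\label{prop:main}
For every $n$ and $\delta\in(0,1)$ there is $\eta=\eta(n,\delta)>0$ such that, for every $d$ and every distribution $F_0$ on $\R^d$, with probability at least $1-\delta$,
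\[
nD(x;\hat F_n)\le\min(d/2,\,2\sqrt n)\qquad\text{for all $x$ with }D(x;F_0)<\eta .
\]
\end{proposition}

The two lower bounds on $m$ give at once the following consequence.

\begin{corollary}\label{cor:filter}
Assume \eqref{eq:dom} and $\alpha_\beta(F)\le\eta(n,\delta)$. With probability at least $1-\delta$ we have $nd_n\le\min(d/2,2\sqrt n)$, and hence $n_0\le d(d+1)/4$. If $F$ is centrally symmetric, then $n_0\le\min(d/2,2\sqrt n)$ on the same event.
\end{corollary}

\begin{remark}
Let $X_i=(U_i,U_i^2,\ldots,U_i^{2n})$ with $U_i$ uniform on $[0,1]$. The inequality $\prod_i(u-U_i)^2\le0$ defines a closed half-space of probability zero that contains all the observations. So the analogue of Proposition \ref{prop:main} for half-spaces is false. Note also that, if $F_0$ has a density and $d\ge n$, the sample depth is at most $1/n$ everywhere. For densities, the term $2\sqrt n$ therefore matters when $4\sqrt n<d<n$.
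\end{remark}

The idea of the proof is as follows. Suppose that a point of tiny population depth has sample depth $k/n$. Such a point must move very far when the data are resampled. By giving up one observation, we can slide it to a hyperplane that does not depend on the sample. After $u$ such steps, the hyperplanes determine $u+1$ disjoint groups of at least $k-u$ observations each. Taking $u$ near $k/2$ gives $k^2/4\le n$.

\subsection{Reduction to finite arrays}

Let $W$ be a finite family of points, with repetitions allowed. Let $T_j(W)$ be the intersection of the convex hulls of all families obtained from $W$ by deleting fewer than $j$ members. By separation, $x\in T_j(W)$ if and only if every closed half-space containing $x$ contains at least $j$ members of $W$. If $W'$ is $W$ with one member deleted, then $T_j(W)\subset T_{j-1}(W')$.

\begin{definition}
An \emph{array of side $N$} consists of at most $n$ rows, each of which is a list of $N$ points, called entries. A \emph{sub-array} keeps the same number of entries from each row. A \emph{transversal} $\tau$ selects one entry in each row. We write $S_\tau$ for the family of selected entries and $K_\tau$ for the convex hull of the other entries. Given an affine subspace $A$, the array is \emph{$(j,A)$-exposed} if $T_j(S_\tau)\cap A\not\subset K_\tau$ for every $\tau$.
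\end{definition}

Sub-arrays of a $(j,A)$-exposed array are $(j,A)$-exposed. We use the theorem of \citet{Erdos} in the following form. \emph{For all $n$, $N'$ and $\gamma>0$ there is $N$ such that, in an array of side at least $N$, any set containing a fraction $\gamma$ of the transversals contains all transversals of some sub-array of side $N'$.} In particular, if the transversals of a large enough array are colored with a bounded number of colors, there is a monochromatic sub-array of any prescribed side.

\begin{lemma}\label{lem:array}
For every $n$ there is $N'$ such that, for all $d$ and all integers $k>\min(d/2,2\sqrt n)$, no array of side $N'$ in $\R^d$ is $(k,\R^d)$-exposed.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}, given Lemma \ref{lem:array}]
Take $N$ from Erd\H{o}s's theorem for this $N'$ and $\gamma=\delta/2$, and put $\eta=1/(2nN)$. Let $k$ be the least integer exceeding $\min(d/2,2\sqrt n)$. The set $U=\{x:D(x;F_0)<\eta\}$ is the union of the open half-spaces of probability less than $\eta$, and hence of countably many of them, $H_1,H_2,\ldots$ Suppose that $T_k(X_1,\ldots,X_n)$ meets $U$ with probability greater than $\delta$.

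Fill an array of $n$ rows and side $N$ with independent draws from $F_0$. Fix $\tau$. If $T_k(S_\tau)$ meets $U$, let $H$ be the first $H_l$ that it meets. Given $S_\tau$, all other entries avoid $H$ with probability at least $1-nN\eta=1/2$, and then $K_\tau$ avoids $H$. So in some realization $T_k(S_\tau)\not\subset K_\tau$ for a fraction at least $\delta/2$ of the transversals. This gives a $(k,\R^d)$-exposed sub-array of side $N'$, a contradiction.
\end{proof}

\subsection{A metric on an exposed array}

Fix a $(j,A)$-exposed array in $\R^n$, with $j\ge3$ and side at least $2$. Choose points $x_\tau\in(T_j(S_\tau)\cap A)\setminus K_\tau$. Write $\hat x=(1,x)$. Let $\mathcal C$ be the convex cone generated by the vectors $\hat v$, where $v$ runs over the entries, and let $o$ be their sum. We write $z\preceq z'$ if $z'-z\in\mathcal C$. Put $\tilde x=\hat x+\kappa o$, with $\kappa>0$ so small that, for every $\tau$, the vector $\tilde x_\tau$ lies outside the closed cone generated by the entries not selected by $\tau$.

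Within its linear span, $\mathcal C$ is defined by finitely many linear inequalities $h\ge0$ with $h(o)>0$. Each $g_h(x)=h(\tilde x)$ extends to an affine function on $\R^n$ and is positive on the convex hull of the entries. On this hull define
\[
\rho(x,y)=\max_h|\log g_h(x)-\log g_h(y)| .
\]
This is Thompson's metric: $\rho(x,y)\le\log M$ if and only if $\tilde x\preceq M\tilde y$ and $\tilde y\preceq M\tilde x$. It is continuous, and all diameters below refer to it. For $z=o$ or $z=\hat v$, let
\[
\mu_z(x)=\max\{\mu:\mu z\preceq\tilde x\}\in(0,\infty).
\]
The function $\log\mu_z$ is $1$-Lipschitz with respect to $\rho$.

The first lemma says that the points $x_\tau$ cannot stay close together.

\begin{lemma}\label{lem:large}
If the points $x_\tau$ of a sub-array of side $N'$ have diameter at most $\log M$, then $N'\le(1+2nM^2)^{n+1}$.
\end{lemma}

\begin{proof}
Let $x_0$ be one of these points. For each entry $v$ of the full array put $w_v=\mu_{\hat v}(x_0)\hat v$. If $0\preceq z\preceq M\tilde x_0$, then $z=\sum_v\theta_vw_v$ with $\theta_v\ge0$, and the maximality of $\mu_{\hat v}(x_0)$ forces $\theta_v\le M$.

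Let $\tau$ be a transversal of the sub-array. Choose a linear form $f_\tau$ with $f_\tau(\tilde x_\tau)<0$ and $f_\tau(w_v)\ge0$ for all entries not selected by $\tau$. Scale it so that $\min_vf_\tau(w_v)=-1$. At most $n$ of these values are negative, so $f_\tau(z)\ge-nM$ whenever $0\preceq z\preceq M\tilde x_0$. This applies to $z=\tilde x_\tau-w_v/M$ and gives $f_\tau(w_v)\le nM^2$ for every $v$.

The vectors $(f_\tau(w_v))_v$ thus have supremum norm at most $nM^2$, and they lie in a space of dimension at most $n+1$. Take $N'$ transversals with no entry in common between any two. Their vectors are at mutual distance at least $1$. Comparing the volumes of balls of radii $1/2$ and $nM^2+1/2$ proves the claim.
\end{proof}

The second lemma says that a large diameter can always be reduced.

\begin{lemma}\label{lem:shrink}
For all $\theta\in(0,1)$ and $N'$ there is $N''=N''(n,\theta,N')$ with the following property. Consider a sub-array of side $N''$, possibly with some rows deleted. Let points $y_\tau\in T_2(S_\tau)$, indexed by its transversals, have diameter at most $\Delta$. Then on some further sub-array of side $N'$ they have diameter at most $\theta\Delta+n\log n$.
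\end{lemma}

\begin{proof}
Fix a row $i$ and a selection $\omega$ in the other rows. For every $\tau$ extending $\omega$ we have $y_\tau\in\conv S_\omega$. Let $Z$ consist of $o$ and the vectors $\hat v$, $v\in S_\omega$, so that $|Z|\le n$. For $y\in\conv S_\omega$, the vector $\tilde y$ is a nonnegative combination of $Z$, and therefore
\[
\tilde y\preceq\sum_{z\in Z}\mu_z(y)z\preceq n\tilde y .
\]
Hence $\rho(y,y')\le\max_z|\log\mu_z(y)-\log\mu_z(y')|+\log n$ on $\conv S_\omega$.

As $\tau$ runs over the extensions of $\omega$, each $\log\mu_z(y_\tau)$ stays in an interval of length $\Delta$. We can thus divide these points into at most $\lceil n/\theta\rceil^n$ numbered classes of diameter at most $\theta\Delta/n+\log n$. Do this for every $i$ and $\omega$, and color each $\tau$ by its list of class numbers, one for each row. In a monochromatic sub-array, changing one row moves $y_\tau$ by at most $\theta\Delta/n+\log n$. Any two transversals differ by at most $n$ such changes.
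\end{proof}

\subsection{Slicing an exposed array}

If $W$ has at most $n$ members in $\R^n$, then $T_j(W)$ is defined by a number of linear inequalities that is bounded in terms of $n$. So there is $\nu=\nu(n)$ such that every polytope $T_j(W)\cap A$ has at most $\nu$ vertices. This includes the case $T_1(W)=\conv W$.

\begin{lemma}\label{lem:slice}
For all $n$, $N_0$ and $L>0$ there is $N$ with the following property. Let an array of side $N$ in $\R^n$ be $(j,A)$-exposed, with $j\ge3$. Then there are an affine function $g$, positive on all entries, and a sub-array of side $N_0$ with one row deleted, which is $(j-1,A\cap\{g=e^t\})$-exposed for every $t\in[0,L]$.
\end{lemma}

\begin{proof}
We use integers $N_0<N_1<N_2<N_3<N_4<N$, each large enough in terms of $n$, $L$ and the preceding one. Let $x_\tau$ and $\rho$ be as above. We write $(a,\omega)$ for the transversal that selects $a$ in row $i$ and $\omega$ in the other rows.

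\emph{Step 1: paths.} Let $K_\omega$ be the convex hull of the entries outside row $i$ that $\omega$ does not select, and put
\[
E_{i,\omega}=(T_{j-1}(S_\omega)\cap A)\setminus K_\omega .
\]
This set contains $x_{(a,\omega)}$ for every $a$. Any of its points is separated from $K_\omega$ by an open half-space, and this half-space contains a vertex of $T_{j-1}(S_\omega)\cap A$. The segment from the point to that vertex lies in $E_{i,\omega}$. So $E_{i,\omega}$ has at most $\nu$ path components.

Number the components, and color $\tau$ by the numbers of those that contain $x_\tau$, one for each row. We obtain a sub-array $B$ of side $N_4$ in which $x_{(a,\omega)}$ and $x_{(a',\omega)}$ are always joined by a path in $E_{i,\omega}$.

\emph{Step 2: a long jump.} Among the sub-arrays of $B$ of side $N_2$, let $B'$ minimize the diameter of the points $x_\tau$. Call this diameter $\Delta_0$, and let $x_0$ be one of these points. By Lemma \ref{lem:large} and the choice of $N_2$,
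\begin{equation}\label{eq:delta}
\Delta_0\ge L+4n\log n .
\end{equation}
Call a transversal of $B$ near if $\rho(x_\tau,x_0)\le4^n\Delta_0$, and far otherwise. Suppose that all transversals of a sub-array of side $N_3$ are near. Lemma \ref{lem:shrink} with $\theta=4^{-n-1}$ then gives a sub-array of side $N_2$ and diameter at most $\Delta_0/2+n\log n<\Delta_0$, which is impossible. So $B$ has a sub-array $B''$ of side $N_2$ whose transversals are all far.

Let $r\le n$ be the number of rows, and number the entries in each row of $B'$ and of $B''$. For $\sigma\in\{1,\ldots,N_2\}^r$ and $0\le i\le r$, let $\tau^i(\sigma)$ select in row $l$ the entry number $\sigma_l$ of $B''$ if $l\le i$, and that of $B'$ if $l>i$. Color $\sigma$ by the least $i$ such that $\rho(x_{\tau^i(\sigma)},x_0)>4^i\Delta_0$. This index exists and is at least $1$. Pass to a monochromatic product set of side $N_1$, with color $i$, and fix $\sigma_i$. Put $\Delta=4^i\Delta_0$. We obtain two entries $a,a'$ of row $i$, and a sub-array of side $N_1$ on the other rows, such that all its transversals $\omega$ satisfy
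\begin{equation}\label{eq:jump}
\rho(x_{(a,\omega)},x_0)\le\Delta/4,\qquad\rho(x_{(a',\omega)},x_0)>\Delta .
\end{equation}

\emph{Step 3: one function for all $\omega$.} The path from $x_{(a,\omega)}$ to $x_{(a',\omega)}$ in $E_{i,\omega}$ contains a point $y_\omega$ with $\rho(y_\omega,x_0)=\Delta$. These points have diameter at most $2\Delta$, and $y_\omega\in T_2(S_\omega)$ because $j\ge3$. By Lemma \ref{lem:shrink} with $\theta=1/16$, and by \eqref{eq:delta}, they have diameter at most $\Delta/4$ on a sub-array of side $N_0$.

Fix a transversal $\omega_0$ of this sub-array. Choose $h$ and a sign so that $\phi=\pm\log\{g_h/g_h(x_0)\}$ satisfies $\phi(y_{\omega_0})=\Delta$. Since $\phi$ is $1$-Lipschitz, every $\omega$ in the sub-array has $\phi(y_\omega)\ge3\Delta/4$, and $\phi(x_{(a,\omega)})\le\Delta/4$ by \eqref{eq:jump}. So $\phi$ takes every value in $[\Delta/4,3\Delta/4]$ on every $E_{i,\omega}$. This interval has length at least $L$, and a positive multiple of $g_h$ serves as $g$.
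\end{proof}

\subsection{Proof of Lemma \ref{lem:array}}

Consider a $(k,\R^d)$-exposed array, so that $k\le n$. The number of passages to sub-arrays below, and the number of colors in each, are bounded in terms of $n$. Hence all sides can be made as large as needed by a choice of $N'$ that depends only on $n$.

\emph{The case $k>d/2$.} For each $\tau$, some closed half-space contains at least $k$ selected entries and no unselected one. Color $\tau$ by the rows of $k$ such entries. Pass to a monochromatic sub-array of side $N$ and keep only these $k$ rows. Each of the $N^k$ transversals is now strictly separated by a hyperplane from the rest of the $kN$ entries. This persists under a small perturbation to general position. For fixed $d$ and $k$, however, $Q$ points in general position in $\R^d$ have $O(Q^{\lfloor d/2\rfloor})$ separable subsets of size $k$ \citep{CS}. Since $\lfloor d/2\rfloor<k\le n$, we have a contradiction when $N$ is large in terms of $n$.

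\emph{The case $k>2\sqrt n$.} Here $k\ge3$. We proceed in three steps.

\emph{Step 1: reduction to $\R^n$.} Color $\tau$ by the set $I$ of rows whose selected entry is outside the affine hull of the other selected entries. Pass to a monochromatic sub-array. A point of $T_k(S_\tau)$ has, for each row, a convex representation that omits this row. So the rows in $I$ have weight zero in all its representations, and the array stays $(k,\R^d)$-exposed when they are deleted. These rows occur in no affine dependence of $S_\tau$. After their deletion, therefore, every selected entry lies in the affine hull of the other selected entries. Changing one row then leaves the affine hull of $S_\tau$ unchanged. So all entries lie in one affine subspace of dimension less than $n$, and we may assume that the array is in $A_0=\R^n$.

\emph{Step 2: repeated slicing.} Put $u=\lfloor k/2\rfloor$ and $M=n2^{n+2}$. For $s=1,\ldots,u$ we construct an affine function $g_s$, the subspace $A_s=A_{s-1}\cap\{g_s=1\}$, and a $(k-s,A_s)$-exposed sub-array of the previous array, with one more row deleted. The function $g_s$ is positive on its entries, and
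\begin{equation}\label{eq:gap}
\text{no vertex $y$ of $(\conv W)\cap A_{s-1}$ has }1/M<g_s(y)<M
\end{equation}
for every subfamily $W$ of every $S_\tau$ in the new array.

Since $k-s+1\ge3$, we can apply Lemma \ref{lem:slice}, with $L=2^{n+1}\nu\log M$. It gives a function $g$ and a sub-array. For each transversal of this sub-array, the polytopes in \eqref{eq:gap} have at most $2^n\nu$ vertices in total. So for one of the values $t=2l\log M$, $l=0,\ldots,2^n\nu$, no such vertex has $|\log g-t|<\log M$. Color the transversal by this $t$, pass to a monochromatic sub-array, and put $g_s=e^{-t}g$. Property \eqref{eq:gap} is inherited by all later arrays.

\emph{Step 3: counting.} Take a transversal $\tau$ of the last array and a point $x\in T_{k-u}(S_\tau)\cap A_u$. Put $g_0=1$ and
\[
H_s=\Big\{y:g_s(y)>\sum_{0\le l\le u,\ l\ne s}g_l(y)\Big\},\qquad s=0,\ldots,u .
\]
Let $W$ be obtained from $S_\tau$ by deleting fewer than $k-u$ members. We claim that every $H_s$ contains a member of $W$.

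Start with $p_u=x$. Given $p_s\in(\conv W)\cap A_s$ with $s\ge1$, write it as a convex combination of vertices of $(\conv W)\cap A_{s-1}$, and group these according to \eqref{eq:gap}. As $g_s(p_s)=1$, this gives $\theta_s\in(0,1)$ and $p_{s-1},q_s\in(\conv W)\cap A_{s-1}$ with
\[
p_s=(1-\theta_s)p_{s-1}+\theta_sq_s,\qquad g_s(p_{s-1})\le1/M,\qquad g_s(q_s)\ge M .
\]
All $g_l$ are positive on $\conv W$. It follows that $\theta_s\le1/M$, that $\theta_sg_s(q_s)\ge1/2$, and that $g_l(p_{s-1})\le2g_l(p_s)$ for all $l$. Hence $g_l(p_s)\le2^u/M$ whenever $l>s$. Since $u2^u/M\le1/4$, we get $p_0\in H_0$.

Now let $s\ge1$. For $l>s$ we have $\theta_sg_l(q_s)\le g_l(p_s)\le2^u/M$. For $l<s$ we have $\theta_sg_l(q_s)=\theta_s\le1/M$. So $\theta_s\sum_{l\ne s}g_l(q_s)\le1/4$, and $q_s\in H_s$. Each $H_s$ thus meets $\conv W$. Being defined by an affine inequality, it contains a member of $W$, as claimed.

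By the claim, each $H_s$ contains at least $k-u$ members of $S_\tau$. No member lies in two of these sets, because the $g_l$ are positive on it. Hence
\[
n\ge(u+1)(k-u)\ge k^2/4>n,
\]
a contradiction. \qed

\section{Examples}
\label{sec:examples}

One construction shows that both Proposition \ref{prop:general} and Proposition \ref{prop:main} are sharp in order. Throughout this section $F=F_0$. The examples have a density in an even dimension $d=2k$. Embedding them in a space of higher dimension changes neither their depths nor $n_0$, so they also apply there, without a density.

\subsection{Hyperbolas in orthogonal planes}

Fix an integer $\ell\ge1$ and $\varepsilon\in(0,1/2)$, and put $R=4k+1$. With $e_1,\ldots,e_{2k}$ the standard basis, define
\[
a_{i,s}=R^se_{2i-1}+R^{-s}e_{2i}\quad(1\le i\le k,\ 1\le s\le\ell),\qquad
b_l=R^{\ell+1}e_l\quad(1\le l\le2k).
\]
Take disjoint balls of a small radius $r$ around these points. Let $F$ be any distribution with mass $\varepsilon/(k\ell)$ in the ball around each $a_{i,s}$, and mass $q=(1-\varepsilon)/(2k)$ in the ball around each $b_l$. Let $N_{i,s}$ and $N_l$ count the observations in these balls. For $\sigma\in\{1,\ldots,\ell\}^k$ put $x_\sigma=2\sum_ia_{i,\sigma_i}$.

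\begin{lemma}\label{lem:example}
If $r$ is small enough in terms of $k$ and $\ell$, then $2m\le(1+\varepsilon)/k$ and, for all $\sigma$,
\[
D(x_\sigma;F)\le\frac{\varepsilon}{\ell},\qquad
nD(x_\sigma;\hat F_n)\ge\min\Big(\sum_iN_{i,\sigma_i},\ \min_lN_l\Big).
\]
\end{lemma}

\begin{proof}
Let $r<1/d$. If a point has a coordinate $x_l>r$, the half-space $\{y:y_l\ge x_l\}$ has mass at most $q+\varepsilon/k=(1+\varepsilon)/(2k)$. Otherwise its coordinates sum to less than $1$. They sum to more than $1$ on the support of $F$, so its depth is zero. This bounds $m$.

The linear form $f(y)=\sum_i(R^{-\sigma_i}y_{2i-1}+R^{\sigma_i}y_{2i})$ equals $4k$ at $x_\sigma$. It is at least $R>4k$ at every $b_l$ and at every $a_{i,s}$ with $s\ne\sigma_i$. For small $r$, the half-space $\{f\le4k\}$ therefore has mass at most $\varepsilon/\ell$.

Let $a=a_{i,\sigma_i}$. We have $\|a\|_1<\|x_\sigma\|_1\le4kR^\ell<R^{\ell+1}$, so
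\[
\theta=\frac{R^{\ell+1}-\|x_\sigma\|_1}{R^{\ell+1}-\|a\|_1}\in(0,1),\qquad
x_\sigma=\theta a+\sum_l\frac{(x_\sigma-\theta a)_l}{R^{\ell+1}}\,b_l .
\]
The coefficients are positive and sum to one. Thus $x_\sigma$ is interior to the simplex with vertices $a,b_1,\ldots,b_{2k}$. For small $r$, this remains true when each vertex moves within its ball. Consider a closed half-space containing $x_\sigma$. Either it contains all observations near some $b_l$, or it misses one near each $b_l$. In the second case it contains all observations near every $a_{i,\sigma_i}$.
\end{proof}

From now on $F$ is uniform within each ball around an $a_{i,s}$.

\subsection{The worst case over all distributions}

\begin{proposition}\label{prop:lower1}
There are absolute constants $c,C>0$ with the following property. If $d\ge2$ is even and $(1-\beta)n\ge Cd^2\log d$, there is a distribution on $\R^d$ with a compactly supported density for which
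\[
\Pr\Big(\frac{n_0}{n}\ge c\sqrt{\frac{(1-\beta)\,d^2\log d}{n}}\Big)\ge0.9 .
\]
\end{proposition}

\begin{proof}
Take $\varepsilon=(1-\beta)/2$ and $\ell=\ell_0k$, where the integer $\ell_0$ is a large absolute constant. Spread mass $\varepsilon q$ uniformly over the ball around $b_l$, and mass $(1-\varepsilon)q$ uniformly over a concentric inner ball. Choose the inner ball so small that every half-space meeting it contains a third of the outer one. The inner balls have total mass at least $(1-\varepsilon)^2\ge\beta$, and their points have depth at least $\varepsilon q/3$. Hence $\alpha_\beta(F)\ge\varepsilon/(12k)>\varepsilon/\ell$, and all $x_\sigma$ lie in $C^\beta(F)$.

Each $N_{i,s}$ has mean $\lambda=n\varepsilon/(k\ell)$, and $\lambda\ge\log\ell$ if $C$ is large. Put $t=\sqrt{\lambda\log\ell/18}$. A binomial variable with mean $\lambda$ and success probability at most $1/2$ is at least $\lambda+t$ with probability at least $\exp(-9t^2/\lambda)$, provided $\sqrt{3\lambda}\le t\le\lambda/2$ \citep{KY}. So $\Pr(N_{i,s}\ge\lambda+t)\ge\ell^{-1/2}$. The joint distribution function of multinomial counts is at most the product of the marginal ones \citep{Mallows}. Therefore
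\[
\Pr\big(\max_sN_{i,s}<\lambda+t\big)\le(1-\ell^{-1/2})^\ell\le e^{-\sqrt\ell}.
\]
Each $N_l$ has mean $nq\ge\ell\lambda/2$. By Chernoff's bound, $N_l\ge\ell\lambda/4\ge k(\lambda+t)$ except with probability $e^{-\ell/16}$.

The failure probabilities sum to at most $ke^{-\sqrt\ell}+2ke^{-\ell/16}<0.1$. Outside these events, let $\sigma_i$ maximize $N_{i,s}$ over $s$. Lemma \ref{lem:example} gives $nd_n\ge k(\lambda+t)-k\lambda=kt$. Since $t\ge2$,
\[
n_0\ge\Big\lfloor\frac{k^2t}{2}\Big\rfloor\ge\frac{k^2t}{4}
=\frac k4\sqrt{\frac{n\varepsilon\log\ell}{18\ell_0}}.\qedhere
\]
\end{proof}

\begin{corollary}
Fix $\beta$, let $d=d(n)\ge2$ and take $F=F_0$. Then $n_0/n\to0$ in probability, uniformly over all distributions $F_0$ on $\R^d$, if and only if $d^2\log d=o(n)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:general}. Suppose that $d^2\log d/n$ is bounded away from zero along a subsequence. Let $d'\le d$ be the largest even dimension allowed in Proposition \ref{prop:lower1}. Then $d'^2\log d'/n$ is also bounded away from zero. Embed the example from $\R^{d'}$ in $\R^d$.
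\end{proof}

\subsection{The worst case under vanishing depth}

\begin{proposition}\label{prop:lower2}
Let $0<\varepsilon<\min(\beta,1-\beta)$, and let $k$ be an integer with $1\le k\le(1-\varepsilon)\sqrt{n/2}$. For every $\eta>0$ there is a distribution $F$ on $\R^{2k}$, with a compactly supported density and $\alpha_\beta(F)\le\eta$, for which the following holds with probability at least $1-3k\exp(-\varepsilon^2\sqrt{n/8})$. Some point $x$ has $D(x;F)<\eta$ and $nD(x;\hat F_n)\ge k$, and
\[
nd_n\ge k-\varepsilon,\qquad n_0\ge\lfloor(1-2\varepsilon)k^2\rfloor .
\]
\end{proposition}

\begin{proof}
Choose an integer $J$ with $q/J\le\eta$. Inside the ball around each $b_l$, spread the mass uniformly over $J$ equal small balls with distinct centers on the sphere $\{\|y\|_2=R^{\ell+1}\}$. If they are small enough, a hyperplane separates each of them from the rest of the support. The depth is then at most $\eta$ on a set of mass $1-\varepsilon>1-\beta$, so $\alpha_\beta(F)\le\eta$.

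Shrink each small ball about its center to the fraction $\beta/(1-\varepsilon)<1$ of its volume. The resulting set has mass $\beta$. On it the depth is at least some $\alpha_0>0$ that depends only on $k$, $\beta$, $\varepsilon$ and $J$. We may therefore choose $\ell>\max(n,\varepsilon/\alpha_0)$ before choosing the radii. Then every $x_\sigma$ lies in $C^\beta(F)$ and has $nD(x_\sigma;F)\le\varepsilon$.

We have $nq\ge\sqrt{n/2}\ge k/(1-\varepsilon)$. Chernoff's bound gives $\Pr(N_l<k)\le\exp(-\varepsilon^2\sqrt{n/8})$. The probability that $\sum_sN_{i,s}=0$ is at most $e^{-\varepsilon n/k}$, which is smaller. Outside these $3k$ events, choose $\sigma$ with all $N_{i,\sigma_i}\ge1$. Lemma \ref{lem:example} gives $nD(x_\sigma;\hat F_n)\ge k$ and $nd_n\ge k-\varepsilon$. It also gives $nd_n/(2m)\ge k(k-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)k^2$.
\end{proof}

For large $n$ and $2\le d\le(1-\varepsilon)\sqrt{2n}$, the count $\lfloor d/2\rfloor$ in Proposition \ref{prop:main} is therefore exact. The constant $1/4$ in Corollary \ref{cor:filter} is best possible, and $2\sqrt n$ cannot be replaced by $c\sqrt n$ with $c<1/\sqrt2$ in Proposition \ref{prop:main}. For $d$ near $\sqrt{2n}$ the filter can flag almost half of a clean sample.

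\begin{remark}
The symmetric case of Corollary \ref{cor:filter} is also sharp in order. Put half of the mass of this example in the hyperplane $\{y_0=1\}$ of $\R^{2k+1}$, and the other half on its reflection through the origin. Then $m=1/2$. A half-space of one hyperplane extends to a half-space that avoids the support in the other. So the population depths in both hyperplanes are halved, and so is $\alpha_\beta$. The counts have the means they had for sample size $n/2$. The same proof gives $n_0\ge k-1$ with probability tending to one, for $k\le(1-\varepsilon)\sqrt n/2$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

With a correctly specified reference, consistency of the half-space depth filter extends uniformly to all distributions exactly when $d^2\log d=o(n)$. In the limit of vanishing population depth, the largest excess of the sample depth has order $\min(d,\sqrt n)/n$. In that limit, and for a symmetric reference, at most $2\sqrt n$ clean observations are flagged with high probability, whatever the dimension.

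Two questions remain open. The first is the best constant in front of $\sqrt n$ in Proposition \ref{prop:main}, which lies between $1/\sqrt2$ and $2$. The second is the size of $\eta(n,\delta)$. Our proof applies a Ramsey-type theorem many times, and the threshold it produces is far too small for use with data. We do not know whether sample depth at least $t$, for a fixed $t>0$, forces with high probability a population depth bounded below in terms of $t$ alone.

\end{document}
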